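# The Cost of Computing Age-of-Information in Clocked Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to compute the Age-of-Information (AoI) in a network whose links are activated periodically, each with its own period and phase. Let $N$ be the length of the network's binary description and $d$ the number of distinct periods. For reliable links with delays of at most one period, on any topology, we compute the exact largest and mean AoI in time $N^{O(d2^d)}$ for every fixed $d$, however long the hyperperiod is. For lines with lossy links, the mean and the worst violation probability are computed to any precision. The exponential growth of the exponent is unavoidable: under the Strong Exponential Time Hypothesis (SETH) it is at least $2^{d-4}$ for $d\ge5$, already on lines.

When $d$ is unrestricted, the two standard tools are essentially optimal. On delay-free lines with arbitrary phases, it is strongly NP-hard to tell whether the sum-of-periods bound on the AoI is almost attained or too large by any given constant factor. Under SETH, this question admits no power saving over enumerating the hyperperiod. The exact mean is #P-hard, and an analogous NP-hard gap persists when every link fails with a fixed probability.

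## I. Introduction & Related Research

The Age-of-Information [2] measures how old the data is on which a receiver acts. In control and automotive systems, this data passes through sensors, tasks and buses that each run on a clock. Nothing in such a system need be random, so one may hope to read the AoI off the periods and phases.

Schöffauer and Wunder [1] pursued this goal for a sender, a network and a receiver. They wrote the AoI distribution as a superposition of arithmetic progressions, and deduced estimates for its mean and its largest value. Their exact mean is already intricate for three clocks. For longer chains there are two general tools. One can add up the periods, which is fast but only gives a bound. Or one can run through a hyperperiod, which is exact but can take exponential time. This leaves open when a clocked network has a usable exact description, and how good an efficient bound can be when it has none.

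Our **contribution** is an answer to both questions.

- For reliable links with delays of at most one period, we decompose the AoI distribution of an arbitrary network into pieces whose number does not depend on the size of the periods. Exact analysis is therefore polynomial for every fixed number $d$ of distinct periods (Theorem 1, Corollary 1). The method extends to lossy lines (Theorem 3).
- Under SETH, the best exponent of this polynomial lies between $2^{d-4}$ and $O(d2^d)$. Logarithmically many distinct periods already give NP-hardness (Theorem 2).
- For unrestricted $d$ and arbitrary phases, neither the sum of the periods nor the enumeration of the hyperperiod can be substantially improved in the worst case, assuming $\mathrm P\ne\mathrm{NP}$ and SETH respectively (Theorems 4 and 5, Corollary 2).

Apart from [1], the closest **related research** concerns cause-effect chains under the Logical Execution Time (LET) paradigm, surveyed in [3]. There the largest AoI is called data age. The sum-of-periods bound goes back to [4]. Exact analyses were given for chains in [5] and for task graphs in [6]. Pairs of tasks are treated algebraically in [7], and optimal phases for harmonic and semi-harmonic periods are found in [8]. Recent work computes the whole latency curve of a chain [9], and checks data age under job-level dependencies in time polynomial in the hyperperiod [10]. We know of no earlier hardness result for evaluating a given clocked chain, and of no earlier polynomial algorithm for a fixed number of arbitrary periods. Known hardness results concern the choice of a schedule [11] or competition for a processor [12], [13]. Neither occurs in our model.

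We borrow several techniques. Encoding truth assignments by residues is due to Stockmeyer and Meyer [14], and grouping variables into blocks is standard in SETH reductions [15]. Integer programming in fixed dimension was applied to periodic scheduling in [12]. The new ingredients are the $2^d$ coordinates of Lemma 1, their independence (Lemma 5), and Boolean gates built from clocks alone (Lemma 3).

We use the following **notation**:

- $x\,\%\,T\in\{0,\dots,T-1\}$ is the remainder of $x$ modulo $T$, and $\lceil x\rceil_T$ is the least multiple of $T$ that is at least $x$.
- Distributions are written as multisets, as in [1].
- The Exponential Time Hypothesis (ETH) says that, for some $c_0>0$, 3-SAT with $v$ variables has no $O(2^{c_0v})$ algorithm. SETH says that for every $\gamma>0$ there is an $s$ such that $s$-SAT has no $O(2^{(1-\gamma)v})$ algorithm [16].

## II. Basic System Model

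Time is slotted, and the system has been running forever. The network is a directed graph with $n\ge2$ links. It has a source B and a receiver A that is reachable from B. Every node keeps the freshest update it has received. The source always holds an update of age zero, so update generation is modelled as a link.

A link $e$ has an integer period $T_e\ge1$, a phase $\Delta_e\in\{0,\dots,T_e-1\}$ and a delay $\delta_e\in\{0,\dots,T_e\}$. At every time $t\equiv\Delta_e \pmod{T_e}$ it reads the update at its tail, which becomes available at its head at time $t+\delta_e$. Agent A reads at the times $kA'$ and finds an update of age $\alpha_k$. We call this the **basic model**.

The basic model of [1] is a line of two links with zero phases and delays. A chain of LET tasks whose deadlines equal their periods is a line with $\delta_e=T_e$.

The age is found by tracing an update backwards, so we use the mirrored time $x=-t$ and put $c_e=-\Delta_e$. Going back over link $e$ moves the position $x$ to

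$$g_e(x)=\min\{y\ge x+\delta_e:\ y\equiv c_e \!\!\pmod{T_e}\}.\tag{1}$$

For a path $L$ from B to A, let $L(x)$ be the result of applying these maps, starting with the link next to A. Then

$$\alpha_k=\min_L\,L(x)-x\qquad\text{at } x=-kA'.\tag{2}$$

Simple paths suffice, because every $g_e$ is monotone and satisfies $g_e(x)\ge x$.

Among the numbers $A'$ and $T_e$, let $d$ be the number of distinct values, $T_{\max}$ the largest value, and $H$ the least common multiple (the hyperperiod). Let $\Sigma=\sum_eT_e$, and let $N$ be the length of the input in binary. The sequence $(\alpha_k)$ has period $H/A'$, and $\mathbb E[\alpha_k]$ is its average over one period.

## III. Extended System Model

In the **extended model**, the network is a line. Each transmission over link $e$ succeeds with a rational probability $p_e>0$, independently of all others. The extended model of [1] is the case of two links with unit delays, one of which is lossy.

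Fix a cycle $k$. When we trace back over link $e$, we skip $l_e$ failed transmissions before we meet a successful one. The starting point of this search depends only on other links. Hence the $l_e$ are independent, with

$$\Pr[l_e=l]=p_e(1-p_e)^l .$$

The age $\dot\alpha_k$ is given by (1) and (2), with $\delta_e$ replaced by $\delta_e+l_eT_e$.

The mean $\mathbb E[\dot\alpha_k]$ is taken over the failures and over one period of $k$. Since the age is now unbounded, we follow [1] and replace its largest value by a probabilistic bound:

$$\beta_\sigma=\min\{a:\ \Pr[\dot\alpha_k\le a]\ge\sigma\ \text{ for all }k\},\qquad 0<\sigma<1.$$

## IV. Results for the Basic Model

We begin with the structure of the distribution. All proofs are in the appendix.

> **Theorem 1.** In the basic model there are $M\le n^{O(d2^d)}$ rational polytopes $Q_i\subset\mathbb R^{2^d}$ and affine functions $f_i$ with integer coefficients such that, as multisets,
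> $$\bigcup_{k=1}^{H/A'}\{\alpha_k\}=\bigcup_{i=1}^M\big\{f_i(u):\ u\in Q_i\cap\mathbb Z^{2^d}\big\}.$$
> They can be computed in time $N^{O(d2^d)}$. The implied constants are absolute.

The arithmetic progressions of [1] are one-dimensional pieces of this kind, but their number grows with the periods. Allowing higher-dimensional pieces removes that dependence.

> **Corollary 1.** In the basic model, $\max_k\alpha_k$ can be computed in time $N^{O(d2^d)}$. For every fixed $d$, the same holds for the exact value of $\mathbb E[\alpha_k]$ and for the exact fraction of cycles whose age exceeds a threshold given in the input.

Since there are only $d$ different clock rates, one would expect an exponent of order $d$. The next theorem rules this out, even for a very rough question about lines.

On a *delay-free* line, where all $\delta_e=0$, equation (1) gives the sum-of-periods bound $0\le\alpha_k<\Sigma$. For a fixed $0<\varepsilon<1/2$, let $\mathrm{Gap}(\varepsilon)$ be the following problem. Given a delay-free line that satisfies one of

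$$\max_k\alpha_k\le\varepsilon\Sigma\qquad\text{or}\qquad\max_k\alpha_k\ge(1-\varepsilon)\Sigma,$$

decide which one holds.

> **Theorem 2.** The following statements hold for $\mathrm{Gap}(\varepsilon)$, and also for computing $\mathbb E[\alpha_k]$ exactly on delay-free lines.
>
> (a) Under SETH, for every $d\ge5$ and $\gamma>0$, there is no $O(N^{2^{d-4}-\gamma})$ algorithm for lines with at most $d$ distinct periods.
>
> (b) Under ETH, there is a $c>0$ such that, for every sufficiently large $d$, there is no $O(N^{c2^d})$ algorithm for these lines.
>
> (c) For every $\gamma>0$, the problem is NP-hard on lines with $d\le\gamma\log_2n$.

Under ETH, the optimal exponent is therefore $2^{d+O(\log d)}$. The logarithm in (c) is also the right order. For $d=o(\log n)$, Corollary 1 finds the largest AoI in time $2^{N^{o(1)}}$, so NP-hardness of $\mathrm{Gap}(\varepsilon)$ in that range would refute ETH.

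The number $2^d$ has the same origin in both theorems. Choose a subset of the periods and round the current position to each of them in turn, from the slowest to the fastest. The upper bound shows that these $2^d$ roundings describe everything a network can do. The lower bound shows that they can carry independent information, and that a single line can read all of it.

## V. Results for the Extended Model

Failures add whole periods to the delays, and the decomposition survives this change.

> **Theorem 3.** Fix $d$. In the extended model, let $p=\min_ep_e$, let a threshold $a$ be part of the input, and let $b\ge1$ be an integer. Then $\mathbb E[\dot\alpha_k]$ and $\max_k\Pr[\dot\alpha_k>a]$ can be computed deterministically, with absolute error at most $2^{-b}$, in time
> $$\big((N+b)/p\big)^{O(d2^d)}.$$

The error of the approximation in [1] is set by common divisors of the periods. Here the error can be chosen freely, and the line can have any length.

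## VI. Approximation Error

We now let $d$ be arbitrary and ask what error an efficient method must make. The instances behind Theorem 2 have very large periods, as they must, since $H\le T_{\max}^d$. With many distinct periods, small values suffice. We call a problem *strongly* hard if it stays hard when all periods are bounded by a polynomial in $n$.

> **Theorem 4.** Fix $0<\varepsilon<1/2$.
>
> (a) $\mathrm{Gap}(\varepsilon)$ is strongly NP-hard. Computing $\mathbb E[\alpha_k]$ exactly on delay-free lines is strongly #P-hard.
>
> (b) $\mathrm{Gap}(\varepsilon)$ is NP-hard when every period is a power of 2 or a power of 5.
>
> (c) Under SETH, there are no constants $0<\gamma<1$ and $C>0$ such that $\mathrm{Gap}(\varepsilon)$ can be solved in time $O\big(H^{1-\gamma}(nT_{\max})^C\big)$.

Enumerating the hyperperiod of a line takes $O(nH)$ arithmetic operations, so (c) is tight in the exponent of $H$. The hardness of the mean concerns only its exact value. Sampling $O(\varepsilon^{-2})$ random cycles estimates it within $\varepsilon\Sigma$ with probability at least $2/3$.

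A small example shows the mechanism. Let $A'=5$. Round the position up to a multiple of 3, and then up to a number congruent to 1 modulo 5. The positions $0,5,10$ end at $1,6,16$, so the ages are $1,1,6$. The slow clock turns one extra slot of waiting at the fast clock into a full period of age. Repeating this effect yields AND and OR gates, and then the gap.

For LET chains we have $\Sigma\le\alpha_k<2\Sigma$, so the bound $2\Sigma$ is always within a factor of 2. This factor is optimal.

> **Corollary 2.** On lines with $\delta_e=T_e$ for all $e$, approximating $\max_k\alpha_k$ within any constant factor below 2 is strongly NP-hard. If in addition all phases are zero, the exact maximum is still strongly NP-hard, and the exact mean is still strongly #P-hard.

Definitions of data age differ by one or two periods of the last task. This does not affect the corollary, because $A'$ can be made an arbitrarily small fraction of $\Sigma$ in the gap instances.

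These constructions rely on precise timing, so one might expect random failures to destroy them. They do not. If every link succeeds with probability $p$, the failures contribute $\mu\Sigma$ to the age on average, where $\mu=(1-p)/p$. Waiting for the clocks contributes between $0$ and $\Sigma$, and almost this entire range is again a hard gap.

> **Theorem 5.** Fix a rational $0<p<1$, a level $0<\sigma<1$ and $0<\varepsilon<1/2$. For delay-free lines in the extended model with $p_e=p$ for all $e$, it is strongly NP-hard to distinguish
> $$\beta_\sigma\le(\mu+\varepsilon)\Sigma\qquad\text{from}\qquad\beta_\sigma\ge(\mu+1-\varepsilon)\Sigma .$$

## VII. Conclusion

In the basic model, exact AoI analysis is polynomial for every fixed number $d$ of distinct periods, and under ETH the optimal exponent is $2^{d+O(\log d)}$. Without a bound on $d$, the sum of the periods and the enumeration of the hyperperiod are essentially optimal in the worst case, under the stated hypotheses. Our algorithm locates this boundary and is not meant to be practical.

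A factor $O(d)$ in the exponent remains open. Our lower bounds do not cover lines in which all phases and all delays vanish, and our results with failures are confined to lines.

## VIII. Appendix

We use two known results on a rational polytope in $\mathbb R^D$ that is given by inequalities of total binary length $S$.

- In time $D^{O(D)}S^{O(1)}$, one can find an integer point or report that there is none. The same bound holds for maximizing a linear function, included in $S$, over the integer points [17].
- For fixed $D$, the integer points can be counted in time $S^{O(D\log D)}$ [18], [19].

### A. The decomposition

Let $P_1>\dots>P_d$ be the distinct periods. For a non-empty $J\subseteq\{1,\dots,d\}$, write $P_J=P_{\max J}$ and $J^-=J\setminus\{\max J\}$. Define

$$y_\emptyset(x)=x,\qquad y_J(x)=\lceil y_{J^-}(x)\rceil_{P_J}.\tag{3}$$

To treat both models at once, fix an integer $\lambda\ge1$. A *route* is a sequence of at most $n$ links, where each link $e$ is used with a delay $\delta_e+lT_e$ for some $0\le l<\lambda$. One link of a route advances the position by less than $(\lambda+1)T_e$.

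Put $C_\emptyset=\{0\}$. For $J\neq\emptyset$, let $C_J$ consist of the integers $c$ with the following two properties:

- $c\equiv c_e\pmod{P_J}$ for some link $e$ with $T_e=P_J$;
- $-P_J<c-c'<(\lambda+1)nP_J$ for some $c'\in C_{J^-}$.

Each pair $(e,c')$ contributes at most $(\lambda+1)n+1\le3\lambda n$ values. Hence $|C_J|\le(3\lambda n^2)^{|J|}$. We call the functions $y_J+c$ with $c\in C_J$ *candidates*. There are at most $(1+3\lambda n^2)^d$ of them, and they can be listed directly from the definition.

**Lemma 1.** Let $x=x_0,x_1,x_2,\dots$ be the positions along a route with links $e_1,e_2,\dots$. For every $i\ge1$ there are $J\neq\emptyset$ and $c\in C_J$ with

$$x_i=y_J(x)+c,\qquad P_J=T_{e_i},\qquad c\equiv c_{e_i}\pmod{P_J}.$$

*Proof.* We use induction on $i$. Let $T_{e_i}=P_j$. Let $i'<i$ be the last index whose link has a period larger than $P_j$, and put $i'=0$ if there is none. Then $x_{i'}=y_{J'}(x)+c'$ with $c'\in C_{J'}$, where $J'=\emptyset$ or $P_{J'}>P_j$. So the set $J=J'\cup\{j\}$ satisfies $J^-=J'$ and $P_J=P_j$.

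The links $e_{i'+1},\dots,e_i$ have periods at most $P_j$. Therefore

$$0\le x_i-x_{i'}<(\lambda+1)nP_j,\qquad 0\le y_J(x)-y_{J'}(x)<P_j .$$

For $c=x_i-y_J(x)$, subtracting these bounds gives $-P_j<c-c'<(\lambda+1)nP_j$. Since $P_j$ divides $y_J(x)$, we also have $c\equiv x_i\equiv c_{e_i}\pmod{P_j}$. Thus $c\in C_J$. ∎

Let $D=2^d$. Introduce coordinates $u=(u_J)\in\mathbb R^D$ by $y_\emptyset=A'u_\emptyset$ and $y_J=P_Ju_J$. Consider the polytope

$$Y=\{u:\ 0\le y_\emptyset\le H-1,\quad 0\le y_J-y_{J^-}\le P_J-1\ \text{ for all }J\ne\emptyset\}.$$

By (3), its integer points correspond bijectively to the multiples $x$ of $A'$ in $[0,H)$. Since $L(x+H)=L(x)+H$, they represent exactly one period of cycles. Every candidate is an affine function of $u$ with integer coefficients.

A *comparison* is an inequality $\nu\ge\nu'+\delta$, where $\nu,\nu'$ are candidates and

$$\delta\in\{0\}\cup\{\delta_e+lT_e:\ e\text{ a link},\ 0\le l\le\lambda\}.$$

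A *cell* is a non-empty class of integer points of $Y$ that agree on all comparisons.

**Lemma 2.** There are at most $(\lambda n)^{O(dD)}$ cells. Each is the set of integer points of a polytope with $O(D^2)$ inequalities. These polytopes, with one point of each cell, can be computed in time $(\lambda N)^{O(dD)}$. If a route ends at the value of a candidate at one point of a cell, then it ends at the value of that candidate at every point of the cell.

*Proof.* There are $h=(\lambda n)^{O(d)}$ comparisons. On integer points, a non-constant comparison is decided by the side of the hyperplane $\nu-\nu'=\delta-\frac12$. Since $h$ hyperplanes cut $\mathbb R^D$ into at most $(h+1)^D$ open regions, the bound on the number of cells follows.

On integer points, a comparison or its negation is an integer bound on a difference $y_J-y_{J'}$. For each ordered pair $(J,J')$ it suffices to keep the strongest bound, which leaves $O(D^2)$ inequalities. To find the cells, insert the comparisons one at a time. Split each current polytope in two, and discard the parts without integer points by [17]. This takes at most $2h(h+1)^D$ integer programs. Since $D^{O(D)}=2^{O(dD)}$, the time bound follows.

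For the last claim, note that two candidates that agree at one point of a cell agree on all of it, by the comparisons with $\delta=0$. It therefore suffices to find one candidate that works on the whole cell. We do so by induction along the route, starting with $y_\emptyset$.

Suppose that the position before link $e$ equals $\nu'$ on the whole cell, and that $e$ is used with delay $\delta$. At one point of the cell, Lemma 1 expresses the next position as a candidate $\nu$. This candidate is congruent to $c_e$ modulo $T_e$ at every point. By (1), it is the next position exactly where

$$\nu'+\delta\le\nu<\nu'+\delta+T_e .$$

Both inequalities are decided by comparisons, so they hold on the whole cell. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $\lambda=1$. At the chosen point of a cell, compute $\min_LL(x)$ by $n$ rounds of Bellman–Ford relaxation. This is valid because the maps $g_e$ are monotone and $g_e(x)\ge x$. By Lemma 1, the minimum is the value of some candidate $\nu$.

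On the cell, every simple path ends at a fixed candidate, and the order of the candidates does not change. Hence $\min_LL=\nu$ on the whole cell. Take $f_i=\nu-y_\emptyset$. ∎

**Proof of Corollary 1.** For the largest AoI, maximize each $f_i$ over the integer points of $Q_i$ by [17]. To count the cycles with age above an integer $a$, count the integer points of $Q_i\cap\{f_i\ge a+1\}$. Finally, $f_i\ge0$ on the integer points of $Q_i$. So its sum over these points is the number of integer points of

$$\{(u,w):\ u\in Q_i,\ 1\le w\le f_i(u)\}.$$

Adding these counts and dividing by $H/A'$ gives the mean. All dimensions are at most $2^d+1$. ∎

**Proof of Theorem 3.** Let $\Lambda=\lceil(5N+2b+4)/p\rceil$, and replace every $l_e$ by $\min(l_e,\Lambda)$. This can only decrease the age, and it changes the age with probability at most $ne^{-p\Lambda}\le2^{-b}$.

We have $\dot\alpha_k\le\sum_e(l_e+2)T_e$ and $\mathbb E[l_e^2]\le2/p^2$. So $\dot\alpha_k$ has $L^2$-norm at most $4\Sigma/p$. The numbers $n$, $\Sigma$ and $1/p$ are at most $2^N$. By the Cauchy–Schwarz inequality, the mean changes by at most

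$$(4\Sigma/p)\sqrt{ne^{-p\Lambda}}\le2^{-b}.$$

It remains to treat the truncated model exactly.

Apply Lemma 2 with $\lambda=\Lambda+1$. At the chosen point of a cell, propagate the distribution of the position through the line, one link at a time. By Lemma 1, its support always consists of values of candidates. The probabilities have length polynomial in $N$ and $\Lambda$. Choose one candidate $\nu$ for each final position, and let $w_\nu$ be the probability of that position.

By Lemma 2, at every point of the cell the truncated age equals $\nu-y_\emptyset$ with probability $w_\nu$. The mean is thus a weighted sum of counts as in Corollary 1. For the violation probability, refine the cells by the inequalities $\nu-y_\emptyset>a$. The bounds of Lemma 2 are unchanged. The violation probability is constant on each refined cell, and we take the largest value. ∎

### B. Computing with clocks

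Let $[T,c]$ denote the delay-free link that moves $x$ to $x+(c-x)\,\%\,T$. We list the links of a line in the order in which they are applied. For a line $L$, let $\Sigma(L)$ be the sum of its periods, and call $L(x)-x$ its *lag* at $x$. The line $L+\rho$ is obtained by adding $\rho$ to every $c$. Its lag at $x$ equals the lag of $L$ at $x-\rho$.

A *test* is a line $L$ with an integer threshold $0\le\theta<\Sigma(L)$. It *accepts* $x$ if its lag at $x$ exceeds $\theta$. The link $[q,a-1]$ has lag $q-1-(x-a)\,\%\,q$. Hence, for $1\le h<q$,

$$\big([q,a-1],\ q-1-h\big)\ \text{ accepts }x\iff(x-a)\,\%\,q<h.\tag{4}$$

For $h=1$, this tests whether $x\equiv a\pmod q$.

Now take tests $(L_i,\theta_i)$ for $i=1,\dots,f$, a period $T\ge\max_i\Sigma(L_i)$ and a type $\chi\in\{0,1\}$. Put $\Theta_i=\theta_1+\dots+\theta_i$ and $\rho_i=\Theta_i+\chi iT$, with $\Theta_0=\rho_0=0$. The corresponding *gate* is the line

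$$G:\quad[T,0],\ \ L_1+\rho_0,\ \ [T,\rho_1],\ \ L_2+\rho_1,\ \ \dots,\ \ L_f+\rho_{f-1},\ \ [T,\rho_f].$$

We call the links $[T,\rho_i]$ its *own* links. Note that $\Sigma(G)\le(2f+1)T\le3fT$.

**Lemma 3.** Let $y=\lceil x\rceil_T$. On input $x$, the position after $[T,\rho_i]$ is $y+\Theta_i+u_iT$, where $u_0=0$ and

$$u_i=u_{i-1}+\mathbf 1\big[\,L_i\text{ accepts }y+(u_{i-1}-\chi(i-1))T\,\big].\tag{5}$$

Consequently, $G$ can serve as either of two tests:

- (OR) For $\chi=0$ and threshold $\Theta_f+T-1$, it accepts $x$ if and only if some $L_i$ accepts $y$.
- (AND) For $\chi=1$ and threshold $\Theta_f+fT-1$, it accepts $x$ if and only if every $L_i$ accepts $y$.

*Proof.* Suppose that $L_i+\rho_{i-1}$ is entered at $z=y+\Theta_{i-1}+u_{i-1}T$. Its lag $w$ is the lag of $L_i$ at $z-\rho_{i-1}$, which is the argument in (5). Both $w$ and $\theta_i$ lie in $[0,T)$. The link $[T,\rho_i]$ rounds up to the set $z+\theta_i+T\mathbb Z$. It therefore moves $z+w$ to $z+\theta_i$ if $w\le\theta_i$, and to $z+\theta_i+T$ otherwise. This proves (5).

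For $\chi=0$, the argument in (5) equals $y$ up to and including the first acceptance. So $u_f\ge1$ if and only if some test accepts $y$. For $\chi=1$, the argument equals $y$ up to and including the first rejection. So $u_f=f$ if and only if all tests accept $y$.

The lag of $G$ is $(y-x)+\Theta_f+u_fT$ with $0\le y-x<T$, which gives the two thresholds. Both are smaller than $\Sigma(G)$. ∎

**Lemma 4.** Consider a family of tests, called *atoms*. Suppose that each has at most $n_0$ links, period sum at most $\Sigma_0$, and periods that divide $H_0$. Let $\Phi(x)$ be a conjunction of $m$ clauses, each a non-empty disjunction of at most $w$ conditions of the form "this atom accepts $x$". Let $\pi\ge2$ be coprime to $H_0$, and let $R\ge1$.

Then one can construct an integer $\theta$ and a delay-free line with $R\le n=O(Rmwn_0)$ links, in time $n$ times a polynomial in the binary length of the periods. Besides periods of atoms, the line uses only three periods. They are powers of $\pi$, and the largest is $A'=T_{\max}\le9\pi^3Rmw\Sigma_0$. Moreover:

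1. If no integer satisfies $\Phi$, then $\alpha_k=R\theta<\Sigma/R$ for all $k$.
2. If some integer satisfies $\Phi$, then $\max_k\alpha_k\ge(1-1/R)\Sigma$ and $\mathbb E[\alpha_k]>R\theta$.
3. If $R=1$ and exactly $Z$ residues modulo $H_0$ satisfy $\Phi$, then $\mathbb E[\alpha_k]=\theta+A'Z/H_0$.

*Proof.* Let $U_1,U_2,U_3$ be, in turn, the least powers of $\pi$ with

$$U_1\ge\Sigma_0,\qquad U_2\ge3wU_1,\qquad U_3\ge3RmU_2 .$$

Then $U_1\mid U_2\mid U_3$ and $U_3\le9\pi^3Rmw\Sigma_0$.

Build an OR gate of period $U_1$ for each clause. Combine these in an AND gate of period $U_2$, and call the resulting test $(L,\theta)$. By Lemma 3, it accepts a multiple $x$ of $U_2$ if and only if $\Phi(x)$ holds. Also $\theta<\Sigma(L)\le U_3/R$.

Form the gate of type $\chi=1$ and period $U_3$ from $R$ copies of $(L,\theta)$. Set $A'=U_3$ and delete the first link, which fixes all multiples of $A'$. This is the required line. It satisfies

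$$RA'\le\Sigma\le(R+1)A',\qquad R\theta<A',\qquad\alpha_k=R\theta+u_RA',$$

where $u_R$ is given by (5) with $y=-kA'$.

All arguments in (5) are multiples of $A'$. So $u_R=0$ for every $k$ if $\Phi$ is unsatisfiable, which gives claim 1. In general, $u_R=R$ if and only if $\Phi(-kA')$ holds. The condition $\Phi$ has period $H_0$, and $-kA'$ runs uniformly through all residues modulo $H_0$. Claims 2 and 3 follow. ∎

The next lemma makes the roundings (3) independent. Given $q\ge4$ and $r\ge1$, use the recursion of Sylvester's sequence:

$$H_r=q,\qquad P_j=H_j+1,\qquad H_{j-1}=H_jP_j\qquad(j=r,\dots,1).$$

Then $P_1>\dots>P_r$ and $H_0=qP_1\cdots P_r$. From $H_{j-1}+1\le(H_j+1)^2$ we get $H_0<(q+1)^{2^r}$. For $J\subseteq\{1,\dots,r\}$, define $y_J$ by (3) and put $z_J(x)=y_J(x)\,\%\,q$.

**Lemma 5.** The $2^r$ functions $z_J$ jointly take every combination of values in $\{0,\dots,q-1\}$. Each condition $z_J(x)=a$ is decided by a test with at most $2r+1$ links, periods among $q,P_1,\dots,P_r$, and period sum at most $3P_1$.

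*Proof.* For $J\subseteq\{j+1,\dots,r\}$, definition (3) gives

$$z_{J\cup\{j\}}(x)=z_J(\lceil x\rceil_{P_j}).\tag{6}$$

We show by downward induction on $j$ that the functions $z_J$ with $J\subseteq\{j+1,\dots,r\}$ have period $H_j$ and take all combinations of values. For $j=r$ there is only $z_\emptyset(x)=x\,\%\,q$.

In the step from $j$ to $j-1$, periodicity follows from (6). It remains to show that $(x,\lceil x\rceil_{P_j})$ takes every pair of residues $(a,a')$ modulo $H_j$. Let $w=(a'-a)\,\%\,H_j$, so that $0\le w<P_j$. Since $P_j$ and $H_j$ are coprime, there is an $x$ with $x\equiv a\pmod{H_j}$ and $x\equiv-w\pmod{P_j}$. Then $\lceil x\rceil_{P_j}=x+w\equiv a'\pmod{H_j}$.

To build the test, start from (4) with $h=1$. Wrap it in an OR gate with a single input for each period $P_j$ with $j\in J$, in increasing order of period. By Lemma 3 and (6), the result decides $z_J(x)=a$. Each gate is admissible. The test inside the gate of period $P_j$ has period sum $q$, or at most $3P_{j'}$ for some $j'>j$, and both numbers are at most $H_j<P_j$. ∎

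**Encoding a formula.** Take an $s$-CNF formula with $v$ variables, for a fixed $s$. After removing duplicates, it has polynomially many clauses. Split the variables into blocks of size at most $b$. Give each block a function $z$ with values in $\{0,\dots,q_z-1\}$, where $q_z\ge2^b$. Read the truth values of the block from the lowest binary digits of $z(x)$.

Each clause then becomes a disjunction of at most $s\max_zq_z$ conditions $z(x)=a$. If the functions jointly take all combinations of values, the resulting condition $\Phi$ is satisfiable if and only if the formula is. By Lemma 4 with $R\ge1/\varepsilon$, both $\mathrm{Gap}(\varepsilon)$ and the exact mean then decide the formula. We take $R=\lceil1/\varepsilon\rceil$ unless stated otherwise.

**Proof of Theorem 2.** Let $r=d-4$, $b=\max(2,\lceil v/2^r\rceil)$ and $q=2^b$. Encode the formula with the $2^r$ functions of Lemma 5, and apply Lemma 4 with $\pi=H_0+1$. The periods are among $q,P_1,\dots,P_r,U_1,U_2,U_3$, so there are at most $d$ of them. We have $w\le sq$, $n_0\le2r+1$ and $\log H_0=O(v+2^r)$. For fixed $d$, both the input length $N$ and the construction time are therefore at most

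$$2^{v/2^r}\,\mathrm{poly}(v).$$

(a) We may assume $\gamma\le1$. An $O(N^{2^r-\gamma})$ algorithm would decide $s$-SAT in time $2^{(1-\gamma/2^r)v}\,\mathrm{poly}(v)$. This bound includes the construction, since $r\ge1$. The saving in the exponent does not depend on $s$, which contradicts SETH.

(b) Take $s=3$ and $c=c_0/32$. For $2^r\ge2/c_0$, an $O(N^{c2^d})$ algorithm would decide 3-SAT in time $2^{c_0v/2}\,\mathrm{poly}(v)$, which contradicts ETH.

(c) Take $s=3$ and $r=\lceil\log_2v\rceil$, so that $q=4$. Let $R=\max(\lceil1/\varepsilon\rceil,2^{(r+4)\lceil1/\gamma\rceil})$. The construction is polynomial in $v$, and $n\ge R$ gives $d\le r+4\le\gamma\log_2n$. ∎

**Proof of Theorem 4.** (a) Take a 3-CNF formula, and let $q_1,\dots,q_v$ be the first $v$ odd primes. Represent the two literals of variable $j$ by $x\equiv1$ and $x\equiv0\pmod{q_j}$, using (4). For each $j$, add the clause stating that one of these two congruences holds. The residues modulo $H_0=\prod_jq_j$ that satisfy $\Phi$ then correspond bijectively to the satisfying assignments.

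Apply Lemma 4 with $\pi=2$. All periods are polynomial in $v$, and $n\ge v$. Claims 1 and 2 give strong NP-hardness. For $R=1$, claim 3 recovers the number of satisfying assignments from the mean.

(b) Represent variable $j$ by the $j$-th lowest binary digit of $x$. Its two values are tested by (4) with $q=2^j$, $h=2^{j-1}$ and $a\in\{0,2^{j-1}\}$. Apply Lemma 4 with $H_0=2^v$ and $\pi=5$.

(c) Fix a number of blocks $\kappa\ge2$, and let $b=\lceil v/\kappa\rceil$. By Bertrand's postulate there are primes $q_i\in(2^{b+i-1},2^{b+i})$ for $i=1,\dots,\kappa$. Encode an $s$-CNF formula with the functions $x\,\%\,q_i$, and apply Lemma 4 with $H_0=\prod_iq_i=O(2^v)$ and $\pi=2$. Here $w$ and $\Sigma_0$ are $O(2^{v/\kappa})$, so

$$n\le2^{v/\kappa}\mathrm{poly}(v),\qquad T_{\max}\le2^{2v/\kappa}\mathrm{poly}(v),\qquad H\le H_0T_{\max}.$$

The construction, including a sieve for the primes, takes time $2^{v/\kappa}\mathrm{poly}(v)$. The assumed algorithm would take time at most

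$$2^{(1-\gamma+(2+3C)/\kappa)v}\,\mathrm{poly}(v).$$

Choosing $\kappa\ge2(2+3C)/\gamma$, independently of $s$, contradicts SETH. ∎

**Proof of Corollary 2.** Number the links in the order in which they are applied, and let $S_i=\delta_1+\dots+\delta_i$. By (1), the shifted positions $x_i-S_i$ are those of the delay-free line with links $[T_i,c_i-S_i]$. The ages of the two lines differ by the constant $S_n$.

Any delay-free line can thus be turned into a line with $\delta_e=T_e$ and ages $\Sigma+\alpha_k$. By Theorem 4(a), it is strongly NP-hard to distinguish a maximum of at most $(1+\varepsilon)\Sigma$ from one of at least $(2-\varepsilon)\Sigma$. The ratio tends to 2 as $\varepsilon\to0$.

For zero phases, insert links with period 1 and delay 1. Each of them increases all later $S_i$ by one and causes no waiting. By inserting fewer than $T_i$ of them before the $i$-th original link, we can give $-S_i$ any prescribed residue modulo $T_i$. This reproduces the instances of Theorem 4(a), up to a known additive constant, with polynomially many links. ∎

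**Proof of Theorem 5.** Failures disturb the outcomes of the tests and move their inputs. We handle the first effect by repetition. We handle the second by testing long intervals of residues, with moduli for which the inputs move only slightly.

*Parameters.* Take a formula with $v$ variables and $m$ clauses of three literals each. By repeating clauses, we may assume that $m\ge v$ and that $m$ exceeds any required constant. Let $R\ge2(1+\mu)/\varepsilon$ be a sufficiently large constant, and put $K=m^2\ge\mu$. Let $M$ be the least power of 2 with

$$M\ge R(K+2)(2mK+1),$$

and put $Q=(Mv)^6$.

By Chebyshev's estimate, $(Q,2Q]$ contains $\Omega(Q/\log Q)$ primes. Splitting them into consecutive groups of $v+1$, we find primes $q_0<\dots<q_v$ in this range with $q_v-q_0=O(v\log Q)$. For large $m$ it follows that

$$3M^4(q_v-q_0)\le Q/20.\tag{7}$$

Put $U_i=M^iq_0$ for $i=1,2,3$. All these numbers are polynomial in $m$ and can be found in polynomial time.

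*The line.* Let $h_j=\lfloor q_j/4\rfloor$. A literal of variable $j$ is represented by the test (4) with $q=q_j$ and $h=h_j$. We take $a=0$ for the positive literal and $a=2h_j$ for the negative one. We call this test a *leaf*, and the set it accepts without failures its *arc*. With failures, a leaf $e$ accepts if and only if its input lies in its arc or $l_e>0$.

All gates have type $\chi=0$. There are three levels.

- A *clause gate* has period $U_1$ and contains $K$ copies of each of its three leaves. Its threshold is $\Theta_f+\lfloor\tau_1\rfloor U_1$, where
$$\tau_1=(3K+1)\mu+3K(1-p)+pK/2.$$
- A *formula gate* has period $U_2$ and contains $K$ copies of each clause gate. Its threshold is $\theta=\Theta_f+\lfloor\tau_2\rfloor U_2$, where
$$\tau_2=(mK+1)\mu+mK-K/2.$$
- The *top gate* has period $U_3=A'$ and contains $R$ copies of the formula gate. Its first link is deleted.

*A typical event.* Fix a cycle $k$, and let $x=-kA'$. Let $E$ be the event that all of the following hold:

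1. Every link has $l_e\le K$.
2. For every clause gate and formula gate, the sum of $l_e$ over its own links is within $pK/10$ of its mean.
3. In every group of $K$ copies of a leaf, the number of copies with $l_e>0$ is within $pK/10$ of $(1-p)K$.
4. The sum of $l_e$ over the $R$ own links of the top gate is within $\varepsilon R/2$ of $\mu R$.

The $l_e$ are independent geometric variables with mean $\mu$, and the line has polynomially many links. The sums in conditions 2 and 3 have at most $mK+1$ terms. By Bernstein's inequality and a union bound, conditions 1–3 fail with probability at most $\mathrm{poly}(m)\,e^{-\Omega(K/m)}$, which tends to zero. By Chebyshev's inequality, condition 4 fails with probability $O(1/R)$. So we can ensure that $\Pr[E]>\max(\sigma,1-\sigma)$ for every $k$. From now on, assume $E$.

*The gates still count.* Consider a gate of period $T$ with $f$ tests, entered at a multiple of $T$. Suppose that the lags and thresholds of its tests are below $T$. Then the proof of (5) applies, except that each own link $e$ also adds $l_e$ to the counter. The lag of the gate is $\Theta_f+uT$, where

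$$u=(\text{number of accepting tests})+\sum_{e\text{ own}}l_e .\tag{8}$$

The assumption holds in a clause gate, because a leaf has lag less than $2Q(K+1)\le U_1$. In clause and formula gates we have $f\le mK$, and both $u$ and the relevant $\tau_i$ are at most $(f+1)(K+1)$. The lag and threshold of such a gate are thus less than $(f+1)(K+2)T\le MT/R$. Its period sum is at most $(2f+1)T\le MT/R$. So the assumption carries over to the next level.

Consequently, (8) holds at all three levels, and every counter is at most $M$. A clause gate accepts exactly when $u>\tau_1$, and a formula gate exactly when $u>\tau_2$. Moreover,

$$R\theta<A',\qquad RA'\le\Sigma\le(R+1)A'.\tag{9}$$

*The inputs barely move.* By (5), the input of a test is the input of its gate plus the current counter times the gate's period. Every leaf therefore receives an input from

$$X=\{x+uU_1:\ 0\le u\le3M^3\}.$$

We have $U_1\equiv-M(q_j-q_0)\pmod{q_j}$. By (7), every element of $X$ is within cyclic distance $Q/20$ of $x$ modulo $q_j$. The two arcs of variable $j$ are more than $Q/4$ apart, so $X$ meets at most one of them.

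If $X$ misses all three arcs of a clause, then conditions 2 and 3 show that each of its clause gates has

$$u\le(3K+1)\mu+3K(1-p)+4pK/10<\tau_1,$$

and so rejects. If $X$ is contained in one of the three arcs, then each of its clause gates has

$$u\ge(3K+1)\mu+3K(1-p)+pK-3pK/10>\tau_1,$$

and so accepts.

*Unsatisfiable formula.* For any $k$, the literals whose arcs meet $X$ are consistent. Extend them to an assignment. This assignment falsifies some clause, and $X$ misses all three arcs of that clause. Every formula gate therefore has

$$u\le(mK+1)\mu+(m-1)K+K/10<\tau_2,$$

and rejects. By (8), (9) and condition 4,

$$\dot\alpha_k\le(1+\mu R+\varepsilon R/2)A'\le(\mu+\varepsilon)\Sigma .$$

This holds with probability greater than $\sigma$ for every $k$. Hence $\beta_\sigma\le(\mu+\varepsilon)\Sigma$.

*Satisfiable formula.* Fix a satisfying assignment. Since $A'$ is coprime to $q_1\cdots q_v$, we can choose $k$ such that $x\equiv a_j+\lfloor h_j/2\rfloor\pmod{q_j}$ for all $j$, where $a_j$ is the start of the arc of the true literal of variable $j$. Then $X$ lies inside all these arcs, and every clause gate accepts. Every formula gate has

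$$u\ge(mK+1)\mu+mK-K/10>\tau_2,$$

and accepts as well. Thus

$$\dot\alpha_k\ge(1+\mu-\varepsilon/2)RA'\ge(1+\mu-\varepsilon/2)(1-1/R)\Sigma\ge(1+\mu-\varepsilon)\Sigma .$$

This holds with probability greater than $1-\sigma$. Hence $\beta_\sigma\ge(\mu+1-\varepsilon)\Sigma$. ∎
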